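# Causal Discovery in Noisy Boolean Networks with Feedback from a Single Stationary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many binary systems contain feedback and can be observed only through unordered snapshots. We ask when such snapshots determine the causal model. We study fully observed Boolean networks without self-loops, in which a uniformly chosen variable is repeatedly recomputed by its gate and flipped by skew noise. When the two flip directions have their own rates, we obtain a complete classification. The stationary distribution determines the graph, gates and noise rates, for almost all rates, if and only if every pair of variables is linked to some third variable. No acyclicity, sparsity or restriction on the gates is needed. When the two rates coincide, this classification fails, but identifiability among such networks still holds for almost all rates if the gates are canalizing and no cycle consists of single-input gates alone. For coinciding rates and unbalanced gates of bounded in-degree, we give a polynomial-time algorithm that is consistent for almost all rates. Its sample complexity is polynomial when the rates are drawn at random from a high-noise range.

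## 1 Introduction

Conditional independence usually identifies a causal graph only up to an equivalence class. Restrictions on the structural equations can remove the remaining ambiguity, as in the linear non-Gaussian model [1] and discrete additive noise models [2]. For binary data, Inazumi et al. [3] proposed BExSAM, in which each variable is an arbitrary Boolean function of earlier variables, flipped by noise of probability below 1/2.

Their motivating applications include gene networks. These typically contain feedback, so there is no causal order to find. Moreover, measuring a cell often destroys it, so the data are independent snapshots of a running system. The natural question is whether the stationary distribution of a noisy Boolean network determines the network.

We answer this for uniform random asynchronous updating, with all variables observed and no self-loops.

1. With separate rates for the two flip directions, we characterize exactly the networks that are identifiable for almost all rates. They include **every weakly connected network with at least three variables**, whatever its gates, cycles and in-degrees (Theorem 1).
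2. With one rate per gate, as in [3], we prove identifiability for almost all rates on a class containing the canalizing networks in which no cycle consists of single-input gates alone (Theorem 2).
3. With one rate per gate and unbalanced gates of bounded in-degree, we give a polynomial-time algorithm, with a polynomial sample bound under random high noise (Theorem 3).

Section 2 reviews related work. Section 3 introduces and characterizes the model, and Section 4 presents the algorithm. Section 5 discusses the assumptions. Proofs are in the appendices.

## 2 Related Work

Boolean networks were introduced as models of gene regulation by Kauffman [4]. Random asynchronous updating [5] and exclusive-or noise [6] are standard variants. Without noise, many networks share the same attractors, and the inverse problem has accordingly been treated as one of constructing compatible networks [7].

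The closest work is that of Dettmer, Nguyen and Berg [8], continued in [9], on inferring asymmetric Ising couplings from steady-state samples. They derive moment equations, expand them around a product distribution following [10], and reconstruct couplings numerically. They also observe that reversing all couplings becomes visible only at third order. We use the same type of equations and expansion. Their mechanisms are logistic in a linear field, and their evidence for uniqueness is perturbative and numerical. Bairey et al. [11] exploit the linearity of stationarity in the generator, with numerical evidence that the resulting system has a unique solution.

Rigorous results are available for continuous variables. Dettling et al. [12] treat linear Gaussian dynamics. Recke and Hansen [13] prove generic identifiability, up to scale, for linear non-Gaussian dynamics on connected graphs, using a generic rank argument that we also adopt. Schwank and Drton prove uniqueness of nonlinear drifts on a given acyclic graph [14], and on graphs without two-cycles under a convexity condition [15].

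We know of no earlier classification for discrete systems with arbitrary unknown gates and an unknown cyclic graph.

## 3 Proposed Model

### 3.1 Boolean networks with skew noise

**Definition 1.** Each node $k\in V=\{1,\dots,d\}$ has a *gate* $f_k:\{0,1\}^{V\setminus\{k\}}\to\{0,1\}$. At each step, a uniformly random node $k$ is updated by
$$x_k\leftarrow f_k(x)\oplus e_k .$$
The fresh bit $e_k$ equals 1 with probability $p_k^0$ if $f_k(x)=0$, and $p_k^1$ if $f_k(x)=1$. A constant gate has only one rate. The noise is *symmetric* if $p_k^0=p_k^1=p_k$ for all $k$.

**Assumption 1.** All noise rates lie in $(0,1/2)$.

The chain has a unique stationary distribution $\pi$. The graph has an edge $j\to k$ when $f_k$ depends on $x_j$. A *literal* is a gate $x_j$ or $1-x_j$.

The *rule* $h_k(x)$ is the probability that an update sets $x_k$ to 1. It determines the gate and its rates, because $f_k=1$ exactly where $h_k>1/2$. A *two-valued system* is any family of rules $h'_k:\{0,1\}^{V\setminus\{k\}}\to(0,1)$, each taking at most two values, run with the same updating scheme.

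**Definition 2.** A pair of nodes is *detached* if no edge, in either direction, joins it to a third node.

Thus a detached pair is either a two-node weak component or two isolated nodes.

### 3.2 Characterization

"Almost all" refers to Lebesgue measure on the noise rates. The gates are fixed and arbitrary.

**Theorem 1.**

1. *If the graph has no detached pair, then for almost all noise rates, $(h_k)$ is the only two-valued system with stationary distribution $\pi$. In particular, $\pi$ determines the graph, gates and rates.*
2. *If the graph has a detached pair, then whenever all rates are sufficiently close to $1/2$, a different noisy network satisfying Assumption 1 has the same stationary distribution.*

*Proof.* See Appendix A. □

Since part 1 determines the rules, it also determines the effect of clamping any set of variables.

**Example 1.** The toggle switch $f_1=1-x_2$, $f_2=1-x_1$ is not identifiable by itself. Adding one readout $f_3=x_2$ makes the whole network identifiable for almost all rates.

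Symmetric noise is a null set in Theorem 1, and it behaves differently.

**Example 2.** Let $f_k=\bigoplus_{j\ne k}x_j$ for all $k$, with symmetric noise. Then
$$\pi(x)=2^{-d}\bigl(1+\bar\theta(-1)^{x_1+\dots+x_d}\bigr),\qquad \bar\theta=\tfrac1d\textstyle\sum_k(1-2p_k),$$
because an update at $k$ sets the total parity to $e_k$. The individual rates are never determined. Complementing a gate changes the sign of its term in $\bar\theta$, so the gates are not determined either when $\bar\theta<1-1/d$.

Call a gate *unbalanced* if its truth table has unequal numbers of zeros and ones. A gate is *canalizing* if some value of one input fixes its output. Every canalizing gate is unbalanced or a literal.

**Theorem 2.** *Suppose that every gate is unbalanced or a literal, and that no directed cycle consists only of literal gates. For almost all symmetric rates, no other network with symmetric skew noise, whatever its gates, has the same stationary distribution.*

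*Proof.* See Appendix B. □

## 4 Proposed Algorithm

### 4.1 Problem setting

We observe $n$ independent samples from $\pi$. The noise is symmetric, and every gate is unbalanced with at most $K$ inputs, where $K\ge1$ is fixed and known. Cycles and out-degrees are unrestricted.

In this section and Appendices B and C, gates take values $\pm1$. Put $\chi_k=2x_k-1$, $\chi_S=\prod_{k\in S}\chi_k$ and $\theta_k=1-2p_k$. Stationarity is equivalent to
$$|S|\,E\chi_S=\sum_{j\in S}\theta_jE[f_j\chi_{S\setminus j}]\qquad(S\neq\emptyset).\tag{1}$$
In particular, $E\chi_j=\theta_jEf_j$. We use this to eliminate the rates. For candidate gates $g_S=(g_j)_{j\in S}$, define
$$\Delta(S,g_S)=|S|\,E\chi_S\prod_{j\in S}Eg_j-\sum_{j\in S}E\chi_j\,E[g_j\chi_{S\setminus j}]\prod_{i\in S\setminus j}Eg_i .$$
This residual vanishes at the true gates. Let $\hat\Delta$ be its version with sample means.

### 4.2 Outline of the algorithm

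Candidates for node $j$ are the unbalanced gates with at most $K$ inputs, none of which is $x_j$. For each node $k$:

1. Give each candidate $g_k$ the score
$$\max_{T\subseteq V\setminus k,\ |T|\le K}\ \min_{g_T}\ \bigl|\hat\Delta(T\cup k,g_{T\cup k})\bigr| .$$
2. Select a candidate of minimum score.
3. Choose its sign so that $\hat\theta_k=\hat E\chi_k/\hat Eg_k$ is positive.

### 4.3 Computational and sample complexity

**Theorem 3.** *In the setting of Section 4.1, the algorithm takes $O_K(nd^{(K+1)^2})$ operations.*

1. *For almost all symmetric rates, it returns all the true gates with probability tending to one as $n\to\infty$.*
2. *Fix $0<\rho<1/K$, and draw the rates independently and uniformly from $((1-\rho)/2,1/2)$. There is $C=C(K,\rho)$ such that, for every $0<\delta<1/2$, any $n\ge(d/\delta)^C$ gives exact recovery with probability at least $1-\delta$ over the rates and the data.*

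*Proof.* See Appendix C. □

## 5 Discussion

The model shares its structural equations with BExSAM but samples them differently. BExSAM evaluates each equation once in causal order, so its distribution generally differs from $\pi$ even on an acyclic graph.

Theorem 1 concerns identifiability only. It does not provide an efficient algorithm for arbitrary gates, and the polynomial sample bound of Theorem 3 is proved only at high noise. Self-regulation, unknown update frequencies and hidden variables are not covered. A complete classification under symmetric noise also remains open.

## 6 Conclusion

For fully observed Boolean networks without self-loops, under uniform asynchronous updating and generic two-rate noise, the only obstruction to identification from snapshots is a detached pair. Feedback and dense wiring do not prevent identification.

## Appendix A. Proof of Theorem 1

We first show that a rival network must still solve the moment equations after any gates of the true network are switched off. Leaving one gate on shows that the rival can at most reverse literal edges. Leaving two on excludes reversals.

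### A.1 Moment equations and part 2

Identify functions on the cube with multilinear polynomials. Put
$$b_k=Ex_k,\quad y_k=x_k-b_k,\quad v_k=b_k(1-b_k),\quad \sigma_k=1-2b_k,$$
so that $y_k^2=v_k+\sigma_ky_k$. Set subscripts on $y$, $v$ and $\partial$ denote products. Define
$$\psi_S=E[y_S]/v_S,\qquad [u]_T=\operatorname{Cov}(u,y_T)/v_T .$$
For $j\ne l$ we have
$$[x_j]_j=1,\qquad [x_j]_l=v_j\psi_{jl},\qquad [x_j]_{jl}=\sigma_j\psi_{jl}.\tag{2}$$

Write a two-valued system as $h'_k=\text{const}+v_kc_kg_k$, with $g_k$ Boolean and $c_k$ real. Complement gates so that $g_k(0)=f_k(0)=0$. Every literal is then a variable. For constant $g_k$, fix $c_k=0$.

The distribution $\pi$ is stationary for $h'$ exactly when $\sum_kE[(h'_k-x_k)\partial_k\phi]=0$ for all $\phi$. Taking $\phi=y_S$, this becomes $Eh'_k=b_k$ together with
$$\sum_{k\in S}c_k[g_k]_{S\setminus k}=|S|\,\psi_S\qquad(|S|\ge2).\tag{3}$$
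This is a linear system in $c$, with rows indexed by sets and columns by nonconstant gates.

Call $\{i,j\}$ a *mirror pair* if $g_i=x_j$ and $g_j=x_i$. Its *rotation* is the vector with $c_i=1$, $c_j=-1$ and all other entries zero. If the pair is detached in the true network, it is independent of the other variables. Columns $i$ and $j$ then coincide, so the rotation solves the homogeneous system.

For part 2, take a detached pair and replace $h_i,h_j$ by $h_i+v_iy_j$ and $h_j-v_jy_i$. This preserves $\pi$. When all rates are near $1/2$, each new rule has two values, near $3/8$ and $5/8$. The new network therefore satisfies Assumption 1.

### A.2 Setting for part 1

Assume that $f$ has no detached pair and that part 1 fails. There are finitely many gate families. Hence, for some fixed $g$, a set $\mathcal Z$ of parameters of positive measure admits a rival $h'\ne h$ with gates $g$, and with $c_k\ne0$ at every nonconstant $g_k$.

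Write $h_k=\eta_k+\theta_kf_k$, omitting $\theta_k$ for constant gates. The distribution $\pi$ is rational on the convex open set where all $0<h_k<1$. At $\theta=0$ it is a product distribution with $b=\eta$. Thus $b$ and $\lambda_k=\theta_k/v_k$ are analytic coordinates near $\theta=0$.

Relative to the product distribution with means $b$, the density of $\pi$ is $1+\sum_{|S|\ge2}\psi_Sy_S$. Consequently $[u]_T$ is polynomial in $b$ and $\psi$. Put $\lambda=\varepsilon\tau$ and apply (3) to the true network. By recursion, all these quantities are power series in $\varepsilon$ over $\mathbb R[b,\tau]$, and
$$[u]_T=\partial_Tu+O(\varepsilon),\qquad |S|\psi_S=\varepsilon\sum_{k\in S}\tau_k\partial_{S\setminus k}f_k+O(\varepsilon^2).\tag{4}$$
Derivatives in scalar equations are evaluated at $b$. We treat $b,\tau$ as indeterminates.

A *subnetwork* is obtained by setting some $\lambda_k$ to zero, which makes those rules constant. Say that $g$ *fits* a subnetwork if (3) is solvable for its generic parameters. By comparing minors, this is equivalent to solvability over $\mathbb R(b,\tau)((\varepsilon))$. Since $\mathcal Z$ has positive measure, $g$ fits $f$.

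Nodes with disjoint ancestor sets are independent at stationarity. Distinct mirror pairs are therefore independent on $\mathcal Z$. By (4), nodes adjacent in $f$ are generically correlated. Hence
$$\text{no edge of }f\text{ joins two distinct mirror pairs.}\tag{5}$$

### A.3 Switching gates off

**Lemma 1.** *Let $\mathbb F$ have characteristic zero. For $j\in I$, let $g_j\in\mathbb F[b_I]$ be multilinear and free of $b_j$. Suppose that $c_j\in\mathbb F(b_I)$ satisfy $\sum_{j\in S}c_j\partial_{S\setminus j}g_j=0$ for all $S\subseteq I$ with $|S|\ge2$. If $c_j\neq0$, then $g_j$ is affine. If moreover $g_j$ depends on $b_i$, then $c_i\ne0$, $g_i$ depends on $b_j$, and $c_i/c_j\in\mathbb F$.*

*Proof.* Row $ij$ says $c_j\partial_ig_j=-c_i\partial_jg_i$. So gates in the support of $c$ depend only on that support, and dependence there is a symmetric adjacency relation. For adjacent nodes,
$$c_i/c_j=-\partial_ig_j/\partial_jg_i$$
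is free of $b_i$ and $b_j$.

Take a third node $l$. If it is adjacent to both, then $c_i/c_j=(c_i/c_l)(c_l/c_j)$ is free of $b_l$. Otherwise, say it is not adjacent to $j$. Then $\partial_lg_j=0$ and $c_l\partial_jg_l=0$, so row $ijl$ gives $\partial_{jl}g_i=0$. The ratio is again free of $b_l$.

We may now rescale $c$ to lie in $\mathbb F$ on each component. The array $c_i\partial_j\partial_lg_i$ is symmetric in $j,l$. Differentiating the pair rows shows that it is antisymmetric in $i,j$. It therefore vanishes, as in the classical proof that infinitesimal rigid motions are affine. □

A nonconstant affine Boolean function is a literal. Thus, at $\varepsilon=0$, the homogeneous solutions of (3) are exactly the combinations of rotations.

**Lemma 2.** *In any subnetwork, let $l\notin\{i,j\}$ be adjacent to $i$ or $j$. Let $F=(F_1,F_2,F_3)$ be the coefficient of $\varepsilon$ in $(2\psi_{il},2\psi_{jl},3\psi_{ijl})$, and put*
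$$G=(\partial_ig_l,\partial_jg_l,\partial_{ij}g_l),\qquad X=(v_jF_2,\,-v_iF_1,\,\sigma_jF_2-\sigma_iF_1).$$
*Then $X\notin\operatorname{span}(F,G)$ over $\mathbb R(b,\tau)$.*

*Proof.* The entries $F_1,G_1$ are affine in $b_j$ and free of $b_i$. The reverse holds for $F_2,G_2$, and $F_3,G_3$ are free of both. Also $(F_1,F_2)\neq0$. Put
$$m_1=G_1F_3-G_3F_1,\quad m_2=G_2F_3-G_3F_2,\quad m_3=G_1F_2-G_2F_1 .$$
If $X$ lies in the span, then
$$\det(X,G,F)=v_jF_2m_2+v_iF_1m_1+(\sigma_jF_2-\sigma_iF_1)m_3=0.\tag{6}$$

Suppose $F_2=0$. Evaluating (6) at $b_i=0$ and $b_i=1$ gives $G_2=0$. This is impossible because $X_2\ne0$. By symmetry, both $F_1$ and $F_2$ are nonzero.

Suppose the subnetwork has the edge $l\to i$. Setting $\tau_j=\tau_l=0$ makes $F_2=0\ne F_1$. The same evaluation gives $G_2=0$, and hence $G_3=0$. For general $\tau$ we must then have $X_2F_3=X_3F_2$. At $b_i=0,1$ this reads
$$F_2(\sigma_jF_2\mp F_1)=0 .$$
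The second factor is nonzero, since $F_1$ involves $\tau_i$ and $F_2$ does not. So $F_2=0$, a contradiction. The edge $l\to j$ is excluded in the same way.

It follows that $F=\tau_l(\partial_if_l,\partial_jf_l,\partial_{ij}f_l)$. Now $m_1,m_2$ are free of $b_i,b_j$, and the coefficient of $b_j^2$ in (6) is $m_2(F_2+\sigma_iF_3)$. The second factor is $F_2$ with $b_i$ replaced by $1-b_i$, so $m_2=0$. Likewise $m_1=0$.

If $F_3\neq0$, this makes $G$ a multiple of $F$. If $F_3=0$, then $\sigma_jF_2-\sigma_iF_1\ne0$, so $m_3=0$ and the same conclusion holds. Thus $X$ is a multiple of $F$. This contradicts
$$X_1F_2-X_2F_1=v_jF_2^2+v_iF_1^2\ne0.\qquad\square$$

**Lemma 3.** *For every subnetwork:*

1. *The generic homogeneous solutions of (3) are spanned by the rotations of mirror pairs detached in that subnetwork.*
2. *System (3) has a power series solution $c=O(\varepsilon)$.*

*Proof.* For each mirror pair $\{i,j\}$, retain column $i$. Delete column $j$ if the pair is detached. Otherwise replace it by the difference of columns $i$ and $j$, divided by $\varepsilon$. The resulting matrix $M(\varepsilon)$ is still a power series.

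For a pair that is not detached, choose an outside neighbor $l$. By (5), $l$ lies in no mirror pair. By (2), the only nonzero columns of $M(0)$ in rows $il,jl,ijl$ are $X/2$, from the divided column, and possibly $G$, from column $l$. The right side in these rows is $\varepsilon F+O(\varepsilon^2)$.

By Lemma 2, a null vector of $M(0)$ vanishes on all divided columns. By Lemma 1, it is zero. This proves part 1.

If $g$ fits the subnetwork, the solution in the new coordinates is therefore $O(\varepsilon)$. Applying Lemma 2 to its leading coefficient shows that its entries on divided columns are $O(\varepsilon^2)$. Hence $c=O(\varepsilon)$.

It remains to prove that $g$ fits. Give the retained gates small generic parameters $\lambda'$, and give the others parameters $t\tau''$, with $\tau''$ generic. For each mirror pair detached in the subnetwork, replace column $j$ by the difference of the two columns divided by $t$. Choose an outside neighbor $l$ of that pair in $f$.

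At $t=0$ the pair is independent of all other variables. In rows $il,jl,ijl$, the right side and column $i$ therefore vanish. Column $l$ also vanishes if $g_l$ does not depend on the pair, and otherwise tends to $G\ne0$ as $\lambda'\to0$. The divided column tends to $X/2$, computed for the subnetwork formed by the other gates.

By Lemma 2, every solution at $t=0$, homogeneous or not, vanishes on the divided columns. Part 1 then gives full column rank at $t=0$. Since $g$ fits $f$, the augmented matrix has dependent columns for generic $t$, and hence at $t=0$. So a solution exists at $t=0$, and it uses only original columns. □

### A.4 One gate

**Lemma 4.** *If $f_k$ is nonconstant, then either $g_k=f_k$, or $f_k=x_i$ and $g_i=x_k$ for some $i$.*

*Proof.* Retain only gate $k$, with $\lambda_k=\varepsilon$. The other variables are mutually independent. Column $k$ does not depend on $\varepsilon$, and the right side of row $S$ is exactly $\varepsilon\,\mathbf 1_{k\in S}\,\partial_{S\setminus k}f_k$. By Lemma 3, there is a solution $c=\varepsilon a+\varepsilon^2a'+\cdots$.

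Let $W$ be the support of $a$, with $k$ and all mirror pairs avoiding $k$ removed. Apply Lemma 1 to the rows avoiding $k$, over $\mathbb F=\mathbb R(b_k)$. It defines an adjacency graph on $W$. For $j\in W$, both restrictions $g_j|_{x_k=0}$ and $g_j|_{x_k=1}$ are constants or literals.

Their difference $B_j=\partial_kg_j$ is affine. If $B_j$ is constant, then $g_j$ is a literal. Otherwise $B_j$ involves every input of $g_j$ except $x_k$.

Multiply the first-order row $T\cup k$ by $y_T$ and sum over nonempty $T$. Modulo terms free of $x$, we obtain
$$f_k(x)-a_kg_k(x)\equiv\sum_{j\in W}a_j(x_j-b_j)B_j(x).\tag{7}$$

**Case 1: $W$ has no edges.** Then $g_j=x_k$ for all $j\in W$, and the right side of (7) is $\sum_Wa_jx_j$.

If $f_k=x_i$, then $a_kg_k$ is affine, and comparing coefficients of $x_i$ gives $g_k=x_i$ or $i\in W$. If $W$ is empty, then $g_k=f_k$. Both conclusions are as required.

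Otherwise $f_k$ is not a literal and there is $j\in W$. Comparing a nonlinear monomial in (7) shows that $a_k$ is a nonzero constant and that $g_k$ is not a literal. The coefficients on $W$ are then constants too. Choose an input $i\ne j$ of $f_k$.

If $i\in W$, row $ij$ at order $\varepsilon^2$ gives
$$a_j\partial_if_k+a_i\partial_jf_k=0 .$$
Hence $\partial_{ij}f_k=0$. Some Boolean restriction of $f_k$ is then affine in $x_i,x_j$ with both coefficients nonzero. It takes at least three values, which is impossible.

If $i\notin W$, then $a_i=0$ or $i$ lies in a mirror pair avoiding $j,k$. In either case, row $ij$ gives
$$a'_i\partial_jg_i+\tfrac12a_jv_k\partial_if_k=0 .$$
So $\partial_jg_i\ne0$, which excludes the mirror pair. Thus $a_i=0$, and $\partial_ig_k\ne0$ by (7). Rows $ik$ and $ijk$ give
$$a'_i\partial_kg_i+a'_k\partial_ig_k=0,\qquad a'_i\partial_{jk}g_i+a'_k\partial_{ij}g_k+\tfrac12a_j\sigma_k\partial_if_k=0 .$$
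Eliminating $a'_i$ and $a'_k$ yields
$$\sigma_k\partial_jg_i=v_k\Bigl(\partial_{jk}g_i-\frac{\partial_kg_i\,\partial_{ij}g_k}{\partial_ig_k}\Bigr).$$
The bracket is free of $b_k$. So $\partial_jg_i$, which is affine in $b_k$, vanishes at both 0 and 1. This contradicts $\partial_jg_i\ne0$.

**Case 2: $W$ has a component $C$ with at least two nodes.** As $C$ is not a mirror pair, some $B_j$ with $j\in C$ is nonconstant. On $C$, Lemma 1 gives $a_m=\gamma\hat a_m$ with $\hat a_m\in\mathbb R(b_k)$.

Work modulo constants. Let $\mathcal E$ be the real span of the parts of $f_k$ and $g_k$ formed by monomials in $x_C$. Fix a generic value of $b_k$. By (7), $\mathcal E$ contains all the polynomials
$$Q_b=\sum_{m\in C}\hat a_m(x_m-b_m)B_m .$$
As $b_C$ varies, their span contains every $B_m$ and $Q_0=\sum_m\hat a_mx_mB_m$.

Take a variable $x_i$ of $B_j$. If $B_i$ is nonconstant, it is linearly independent of $B_j$, because it omits $x_i$. If $B_i$ is constant, then $Q_0$ contains $x_ix_j$. In both cases the $Q_b$ span two dimensions. Hence $\dim\mathcal E=2$ and $a_k$ is nonconstant.

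Use (7) at two values of $a_k$. Each of $f_k,g_k$ is then a nonconstant function of $x_C$ plus a function of the other variables. Since gates take two values, the second summand is constant. Thus $\mathcal E=\operatorname{span}(f_k,g_k)$, and two possibilities remain.

**(a)** Some variable $x_i$ of $B_j$ has nonconstant $B_i$. Then $\mathcal E$ consists of affine functions, so $f_k,g_k$ are literals. The monomial $x_ix_j$ must cancel in $Q_0$, so $B_i$ involves $x_j$. Hence $\mathcal E=\operatorname{span}(x_i,x_j)$. The inputs of $g_j$ are $x_i,x_k$, and those of $g_i$ are $x_j,x_k$. By symmetry, take $f_k=x_i$ and $g_k=x_j$.

**(b)** Every variable $x_i$ of $B_j$ has constant $B_i$, so $g_i=x_j$. Then $\mathcal E=\operatorname{span}(B_j,x_jB_j)$, and $f_k\equiv(sx_j+t)B_j$ for constants $(s,t)\ne0$. As $f_k$ takes two values, $B_j$ has just one variable $x_i$.

In both cases $g_j$ is a two-input gate of $x_i,x_k$. After complementing variables and gates, it is $x_ix_k$ or $x_i\oplus x_k$. Put $(\alpha,\beta,\delta)=(\partial_ig_j,\partial_kg_j,\partial_{ik}g_j)$. Using $y^2=v+\sigma y$, we find
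$$\begin{aligned}
[g_j]_i&=\alpha+\psi_{ik}v_k(\beta+\sigma_i\delta),\\
[g_j]_k&=\beta+\psi_{ik}v_i(\alpha+\sigma_k\delta),\\
[g_j]_{ik}&=\delta+\psi_{ik}(\sigma_i\alpha+\sigma_k\beta+\sigma_i\sigma_k\delta)+O(\varepsilon^2).
\end{aligned}$$
Therefore, up to $O(\varepsilon^2)$,
$$\delta[g_j]_i-\alpha[g_j]_{ik}=\psi_{ik}Z_1,\qquad \delta[g_j]_k-\beta[g_j]_{ik}=\psi_{ik}Z_2 .$$
Here $(Z_1,Z_2)=(b_ib_k^2,\,b_i^2b_k)$ for AND, and $(2v_k\sigma_i,\,2v_i\sigma_k)$ for exclusive-or.

In case (a), take $\delta$ times row $ij$ minus $\alpha$ times row $ijk$. The right side and column $k$ vanish. Column $i$ also vanishes: it is independent of $\varepsilon$ because $\psi_{jk}=0$, and the first-order equations make it proportional to $(\alpha,\delta)$ in these rows. What remains is $c_j\psi_{ik}Z_1=O(\varepsilon^3)$. This is false, since $a_j\ne0$ and $\psi_{ik}=\varepsilon/2$.

In case (b), take $\delta$ times row $jk$ minus $\beta$ times row $ijk$. The right side and column $k$ vanish because $f_k,g_k\in\mathcal E$. We obtain
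$$c_j\psi_{ik}Z_2-c_i\beta\sigma_j\psi_{jk}=O(\varepsilon^3).$$
Row $ij$ gives $a_i=-\alpha a_j$, so
$$\delta Z_2(sb_j+t)+s\alpha\beta^2\sigma_j=0 .$$
For AND, the left side is $b_i^2b_k\bigl(s(1-b_j)+t\bigr)$. For exclusive-or, its value at $b_i=1/2$ is $-\sigma_k(sb_j+t)$. Neither is zero, so Case 2 cannot occur. □

### A.5 Two gates

**Lemma 5.** *There are no distinct nodes $1,2,3$ with $f_2=x_1$, $f_3=x_2$, $g_1=x_2$ and $g_2=x_3$.*

*Proof.* Retain only gates 2 and 3. Then
$$2\psi_{12}=\lambda_2,\qquad 2\psi_{13}=\lambda_3v_2\psi_{12},\qquad 2\psi_{23}=\lambda_3+\lambda_2v_1\psi_{13}.$$
Take a solution $c=O(\varepsilon)$, and put $z_T=c_3[g_3]_T$. Rows $12,13,23,123$ read
$$\begin{aligned}
c_1+c_2v_3\psi_{13}&=\lambda_2,\\
c_1v_2\psi_{23}+z_1&=\lambda_3v_2\psi_{12},\\
c_2+z_2&=2\psi_{23},\\
c_1\sigma_2\psi_{23}+c_2\sigma_3\psi_{13}+z_{12}&=\lambda_2\sigma_1\psi_{13}+\lambda_3\sigma_2\psi_{12}.
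\end{aligned}$$
The first gives $c_1=\lambda_2+O(\varepsilon^3)$. Hence $c_1\psi_{23}-\lambda_3\psi_{12}$ and $z_1$ are both $O(\varepsilon^4)$.

If $g_3$ depends on $x_1$, this forces $c_3=O(\varepsilon^4)$. Otherwise, averaging over the independent outside variables makes $g_3$ affine in $x_2$. Then $z_1=v_2\psi_{12}z_2$ and $z_{12}=\sigma_2\psi_{12}z_2$. Either way, $z_2=O(\varepsilon^3)$ and $z_{12}=O(\varepsilon^4)$.

The last two rows now give
$$(\lambda_3\sigma_3-\lambda_2\sigma_1)\psi_{13}=O(\varepsilon^4).$$
The left side has exact order $\varepsilon^3$, a contradiction. □

**Lemma 6.** *Every nonconstant $f_k$ equals $g_k$.*

*Proof.* Call a nonconstant gate *reversed* if it differs from its rival. Suppose $f_j$ is reversed. By Lemma 4, $f_j=x_i$, $g_i=x_j$ and $g_j\ne x_i$.

By Lemma 5, $f_i$ is not reversed, so it is constant or equals $x_j$. Thus $\{i,j\}$ has no outside parent. It is not detached, so it has an outside child $l$. A reversal of $f_l$ would contradict either $g_i=x_j$ or Lemma 5. Hence $g_l=f_l$.

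We claim that none of $i,j,l$ lies in a mirror pair. This is clear for $i$, and a mirror partner of $l$ could only be $j$. So suppose $\{j,j'\}$ is a mirror pair. Lemma 5 excludes $f_{j'}=x_j$. Thus $f_{j'}$ is constant, or it is reversed with $f_{j'}=x_m$ and $g_m=x_{j'}$. In the latter case $m\notin\{i,j\}$, and $\{m,j'\}$ has no outside parent by the preceding paragraph. In both cases $x_{j'}$ is independent of $(x_i,x_j)$. Row $ij'$ then gives $c_{j'}\psi_{ij}=0$, which fails almost everywhere on $\mathcal Z$. This proves the claim.

Now retain only gates $j$ and $l$, and take a solution $c=\varepsilon a+O(\varepsilon^2)$. Its leading coefficient is unique up to rotations, so $a_i=\tau_j$, $a_j=0$ and $a_l=\tau_l$. Put
$$F=(\partial_if_l,\partial_jf_l,\partial_{ij}f_l),\qquad H=\partial_lg_j,\qquad H'=\partial_{il}g_j,$$
and define $X$ from $F$ as in Lemma 2. Subtract the true equations from (3). At order $\varepsilon^2$, rows $il,jl,ijl$ give
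$$X=zF+z'(0,H,H')$$
for some scalars $z,z'$.

If $F_1=0$, the first coordinate is a contradiction. Otherwise set
$$D=X_1F_2-X_2F_1=-z'F_1H,\qquad N=X_1F_3-X_3F_1=-z'F_1H'.$$
We have $D=v_jF_2^2+v_iF_1^2\neq0$. The polynomial $N$ is affine in $b_i$, with slope
$$N_1=v_jF_3^2-\sigma_jF_1F_3-2F_1^2 .$$
This slope is nonzero: its $b_j^2$-coefficient is $-F_3^2$, and it equals $-2F_1^2$ if $F_3=0$. Hence $H'\neq0$.

Comparing coefficients of $b_i^2$ in $H'D=HN$ gives $v_jF_3^2-F_1^2=N_1$, that is,
$$F_1(F_1+\sigma_jF_3)=0 .$$
The second factor is $F_1$ with $b_j$ replaced by $1-b_j$. Both factors are nonzero, a contradiction. □

By Lemma 6, $c=\lambda$ solves (3), where $\lambda_k=0$ for constant gates. By Lemma 3(1), it is the only solution for almost all parameters. Since $Eh'_k=Eh_k$, we get $h'=h$ almost everywhere on $\mathcal Z$. This contradiction proves Theorem 1. □

## Appendix B. Proof of Theorem 2

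No $Ef_k$ vanishes identically in $\theta$. For an unbalanced gate, evaluate at $\theta=0$. For $f_k=\pm\chi_j$, use $Ef_k=\pm\theta_jEf_j$ and follow parents to an unbalanced gate. Thus, almost everywhere, $E\chi_k\ne0$ and $\theta_k=E\chi_k/Ef_k$.

Suppose that fixed gates $g$, with parameters $\mu\in(0,1)^d$, reproduce $\pi$ for a set of $\theta$ of positive measure. The last formula expresses $\theta$ rationally in $\mu$, so the corresponding $\mu$ also form a set of positive measure. Regard (1), with gates $f$ and expectations under $(g,\mu)$, as a linear system in $\theta$. It is solvable for generic $\mu$.

At $\mu=0$ its columns are the Fourier coefficient vectors of the functions $\chi_jf_j$. These are linearly independent. Indeed, an unbalanced gate gives the only nonzero entry in row $\{j\}$, and the literal gates give distinct pair characters. The system therefore has an analytic solution for all small $\mu$.

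Leave only $\mu_k$ nonzero. Then $E\chi_j=0$ for $j\ne k$, so $\theta_j=0$ whenever $j\neq k$ and $f_j$ is unbalanced. Differentiating in $\mu_k$ at zero gives
$$\chi_kg_k=\sum_j\dot\theta_j\chi_jf_j .$$

If $g_k$ is unbalanced, then $E\chi_k\neq0$. The singleton rows also force $\theta_j=0$ whenever $f_j=\pm\chi_k$. Comparing monomials containing $\chi_k$ gives $g_k=\pm f_k$.

If $g_k$ is balanced, row $\{k\}$ shows that no unbalanced gate contributes to the sum. So $g_k$ is linear, hence equal to some $\pm\chi_j$, and $\{j,k\}$ is the edge of a literal gate of $f$.

These edges form a forest whose roots are the unbalanced gates of $f$. No two gates of $g$ use the same edge, since a two-cycle of literals has zero means under symmetric noise. Every non-root has a literal gate in $g$. Working from the leaves, it must use the edge to its parent. No edge remains for a root, so its gate in $g$ is unbalanced.

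Thus $g_k=\pm f_k$ for every $k$. Finally, $\mu_kEg_k=\theta_kEf_k\ne0$ and $\mu_k,\theta_k>0$ give $g=f$ and $\mu=\theta$. □

## Appendix C. Proof of Theorem 3

There are $O_K(d^{K+1})$ choices of $(k,T)$ and $O_K(d^{K(K+1)})$ choices of gates for each. Each residual takes $O_K(n)$ operations. This gives the running time.

**Part 1.** The population score of $\pm f_k$ is zero. If $g_k\neq\pm f_k$, then for some $T\subseteq V\setminus k$ with $|T|\le K$, the Fourier coefficients satisfy
$$\bigl|\hat f_k(T)\hat g_k(\emptyset)-\hat f_k(\emptyset)\hat g_k(T)\bigr|\ge4^{-K}.$$
Let $\theta^0$ have $k$th coordinate $\rho_0\in(0,2^{-K}]$ and all other coordinates zero. At this point the variables other than $x_k$ are uniform, and $|E[\chi_k\mid x_{V\setminus k}]|\le\rho_0$. So every candidate has $|Eg_j|\ge2^{1-K}-\rho_0\ge2^{-K}$. For every $g_T$,
$$\Delta(T\cup k,g_{T\cup k})=\rho_0\bigl(\hat f_k(T)\hat g_k(\emptyset)-\hat f_k(\emptyset)\hat g_k(T)\bigr)\prod_{j\in T}Eg_j\ne0.\tag{8}$$
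These finitely many rational functions of $\theta$, and the means $Ef_k$, are therefore nonzero almost everywhere. Wrong candidates have positive population scores, and the law of large numbers proves part 1.

**Part 2.** We first bound the moments uniformly in $d$. Since $K\rho<1$, there are $w>1$, $\beta<1$ and a complex neighborhood $\mathcal N$ of $[0,\rho]$ such that
$$|1-z|+|z|w^K\le\beta w\qquad(z\in\mathcal N).$$
For $\theta\in\mathcal N^d$, let $\pi$ be any nonzero linear functional annihilating the generator. If $\phi$ depends on a nonempty set $A$ of variables, then
$$\pi(\phi)=\frac1{|A|}\sum_{k\in A}\Bigl((1-\theta_k)\pi(\bar\phi^{\,k})+\theta_k\pi(\phi|_{\chi_k=f_k})\Bigr),$$
where $\bar\phi^{\,k}$ averages $\phi$ over $x_k$. The two functions on the right depend on at most $|A|-1$ and $|A|-1+K$ variables.

Let $M$ be the supremum of $|\pi(\phi)|w^{-|A|}$ over all $|\phi|\le1$. Nonconstant functions contribute at most $\beta M$, so $M=|\pi(1)|$. Hence the normalized functional is unique and holomorphic on $\mathcal N^d$, with $|\pi(\phi)|\le w^{|A|}$. Every residual is thus bounded there by a constant depending only on $K,\rho$.

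We use a standard consequence of Cartan's estimate [16]. Suppose $\Phi$ is holomorphic and bounded by $B$ on a fixed connected neighborhood of $[0,1]$, and $|\Phi(0)|\ge a>0$. Then
$$\bigl|\{t\in[0,1]:|\Phi(t)|\le\xi\}\bigr|\le C_1\xi^{c_1},$$
where $C_1,c_1>0$ depend only on $a$, $B$ and the neighborhood.

Take $\rho_0=\min(\rho,2^{-K})$. A uniform point of $[0,\rho]^d$ can be written as $\theta^0+t(\omega-\theta^0)$, where $\omega$ lies on the boundary and $t$ is independent of $\omega$ with density $d\,t^{d-1}\le d$. Applying the estimate along each ray, (8) gives
$$\Pr(|\Delta|\le\xi)\le C_1d\,\xi^{c_1}$$
for every residual used in part 1. A bound of the same form holds for $Ef_k$ and $E\chi_k$.

By a union bound, with probability at least $1-\delta/2$ all these quantities exceed $\xi=(\delta/d)^{C_2}$ in absolute value. Hoeffding's inequality shows that $O_K(\xi^{-2}\log(d/\delta))$ samples estimate all residuals and means within $\xi/3$, with probability at least $1-\delta/2$. The algorithm then selects every gate and its sign correctly. □
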